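\documentclass[conference,letterpaper]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amsfonts,amssymb,dsfont}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\supp}{supp}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\ind}{\mathds 1}

\begin{document}

\title{Empirical coordination in the finite blocklength regime: a short proof of achievability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In empirical coordination, a decoder must turn a rate-limited message into a sequence that is jointly typical with an i.i.d.\ source sequence. Massicot, Cervia and Le Treust proved a second-order upper bound on the rate that this requires. Their bound holds for finite alphabets, a fixed error probability in $(0,1)$, and typicality thresholds $\delta_n\to0$ with $n\delta_n^2\to\infty$. This paper gives a short proof of it under the same assumptions. The codebook is chosen greedily, and its error probability is bounded by a first-moment argument based on the inequality $x\le 2^x$. Types are never counted or approximated, and the only limit theorem needed is the ordinary central limit theorem. The argument passes through an exact finite blocklength bound, which also gives the remainder $O(\log n/n)$ when $\delta_n\ge\sqrt{\ln n/n}$.
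\end{abstract}

\section{Introduction}

Empirical coordination asks how much two agents must communicate for the joint frequencies of their actions to approach a prescribed distribution. The question was studied in game theory by Gossner et al.\ \cite{gossner} and in networks by Cuff et al.\ \cite{cuff}. For a single link and a target $P_{UV}$, the limiting rate is the mutual information $I(U;V)$.

Finite blocklength analysis refines such limits by a term of order $1/\sqrt n$, as in the work of Polyanskiy et al.\ \cite{ppv} on channel coding and of Kostina and Verd\'u \cite{kv} on lossy compression. Massicot, Cervia and Le Treust \cite{mcl} obtained an upper bound of this kind for empirical coordination. Its notable feature is that the variance involved is that of the information density \emph{averaged given the source}. Their proof analyzes a random codebook. It restricts to typical source sequences, approximates the target channel by a conditional type, estimates the probability of that type, and applies the Berry--Esseen theorem.

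The same authors have since proved a converse \cite{mclconv} and determined the second-order expansion of the optimal rate \cite{mclfull}, both under genericity assumptions on $P_{UV}$. The achievability part of \cite{mclconv} applies the exact bound of \cite{mcl} to a shifted target. That of \cite{mclfull} combines random coding and type approximation with Lagrange multipliers and a multivariate Berry--Esseen theorem.

This article proves the main theorem of \cite{mcl}, restated as Theorem~\ref{thm:main}, for every $P_{UV}$ on finite alphabets and with no use of the method of types. The event that a fixed code fails depends on the source sequence alone. On that event, the information density therefore has the same integral as its conditional mean given the source. A \emph{linear} lower bound on the likelihood ratio lets us exploit this identity, and yields the exact bound of Theorem~\ref{thm:exact} in a few lines.

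The ingredients have clear precedents. Greedy selection of codewords goes back to Feinstein's maximal codes \cite{feinstein} and to the covering arguments of Johnson, Stein and Lov\'asz \cite{johnson,stein,lovasz}, and it is used for one-shot lossy compression in \cite{saito}. The change of measure is the one behind Verd\'u's nonasymptotic covering lemma \cite{verdu}. The closest type-free use of the conditional mean that we know of is Kostina's data-processing bound on the probability of a distortion ball \cite{kostina}, which we compare with our argument in Remark~\ref{rem:dpi}. Our contribution is the first-moment step of Section~\ref{ssec:exact}.

\subsection{Notation}

We follow the conventions of \cite{mcl}. Fix a distribution $P_{UV}$ on a product $\mathcal U\times\mathcal V$ of finite sets, and let $(U,V)\sim P_{UV}$. The source symbols $U_1,U_2,\dots$ are i.i.d.\ with law $P_U$. We write $\log$ for the base-2 logarithm, $\ln$ for the natural one, and $Q$ for the standard Gaussian tail function. On $\supp P_{UV}$, the information density is
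\begin{equation}
  \imath(u;v)\triangleq\log\frac{P_{UV}(u,v)}{P_U(u)P_V(v)}.
\end{equation}
We abbreviate $I\triangleq I(U;V)=\E[\imath(U;V)]$ and
\begin{equation}
  \mathbb V\triangleq\Var(\E[\imath(U;V)|U]),\qquad
  \mathbb W\triangleq\Var(\imath(U;V)).
\end{equation}

Let $N(u,v|u^n,v^n)$ count the indices $t$ with $(u_t,v_t)=(u,v)$. For $\delta>0$, the set $\mathcal T^n_\delta$ of \emph{jointly typical} pairs consists of the $(u^n,v^n)$ such that, for every $(u,v)$,
\begin{enumerate}
  \item[(i)] $\left|\frac1nN(u,v|u^n,v^n)-P_{UV}(u,v)\right|\le\delta$, and
  \item[(ii)] $N(u,v|u^n,v^n)=0$ if $P_{UV}(u,v)=0$.
\end{enumerate}
Throughout, $(\delta_n)$ is a positive sequence with $\delta_n\to0$ and $n\delta_n^2\to\infty$, as in \cite[Convention 2.11]{ck}.

\subsection{Formulation of the problem}

A code consists of a finite message set $\mathcal M$, an encoder $\sigma\colon\mathcal U^n\to\mathcal M$ and a decoder $\tau\colon\mathcal M\to\mathcal V^n$. It succeeds when its output is jointly typical with the source.

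\begin{definition}
The optimal rate $\mathsf R(n,\delta,\epsilon)$ is the least value of $\frac1n\log|\mathcal M|$ among codes with
\begin{equation}
  \Prob[(U^n,\tau(\sigma(U^n)))\notin\mathcal T^n_\delta]\le\epsilon,
\end{equation}
or $+\infty$ if there is no such code. We set $\mathsf R(n,\epsilon)\triangleq\mathsf R(n,\delta_n,\epsilon)$.
\end{definition}

The result to be proved is \cite[Theorem 1]{mcl}.

\begin{theorem}
\label{thm:main}
For every fixed $\epsilon\in(0,1)$, as $n\to\infty$,
\begin{equation}
  \label{eq:main}
  \mathsf R(n,\epsilon)\le I(U;V)+\sqrt{\frac{\mathbb V}{n}}\,Q^{-1}(\epsilon)+o\!\left(\frac1{\sqrt n}\right).
\end{equation}
\end{theorem}

\begin{remark}
The target need not have full support, and $\mathbb V$ may be zero. The proof uses only two properties of the typical sets: they lie in $\supp P_{UV}^n$, and their probability under $P_{UV}^n$ tends to one. Any sequence of sets with probability tending to one can therefore replace them, after intersection with the support.
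\end{remark}

\begin{remark}
In \cite[Remark 3]{mcl}, the remainder is improved to $O(\log n/n)$ when $\delta_n\ge\pi^{-1}\sqrt{\ln n/n}$, where $\pi$ is the least nonzero mass of $P_U$. Section~\ref{sec:remainder} recovers this refinement, without the factor $\pi^{-1}$. The upper bound \eqref{eq:main} is not tight in general; see \cite{mclconv,mclfull}.
\end{remark}

\subsection{An example}

The covering lemma of \cite{verdu}, combined with the central limit theorem, gives \eqref{eq:main} with $\mathbb W$ in place of $\mathbb V$. The difficulty of Theorem~\ref{thm:main} lies in this difference. Consider the target used in \cite{mcl}, which is uniform on $\{(0,0),(0,1),(1,0)\}$. Here
\begin{align}
  \imath(U;V)&=\log\tfrac32-\ind\{U=V=0\},\\
  \E[\imath(U;V)|U]&=\log\tfrac32-\tfrac12\ind\{U=0\},
\end{align}
so that $\mathbb W=2/9$ and $\mathbb V=1/18$. For $\epsilon<1/2$, the second-order term in \eqref{eq:main} is thus half of that given by the covering lemma.

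\section{Proof of Theorem~\ref{thm:main}}

\subsection{Further notation}

Let $\tilde V^n$ be the output of the memoryless channel $P_{V|U}$ with input $U^n$, so that $(U^n,\tilde V^n)\sim P_{UV}^n$. This sequence serves only in the analysis. Put
\begin{equation}
  \imath_n\triangleq\sum_{t=1}^n\imath(U_t;\tilde V_t),\qquad
  D_n\triangleq\E[\imath_n|U^n].
\end{equation}
Then $\imath_n$ has mean $nI$ and variance $n\mathbb W$, while $D_n$ is a sum of $n$ independent copies of $\E[\imath(U;V)|U]$, each with mean $I$ and variance $\mathbb V$.

Let $A$ be the event $(U^n,\tilde V^n)\in\mathcal T^n_\delta$, and let $\alpha_n(\delta)\triangleq\Prob[A^c]$. Condition (ii) holds almost surely. Applying Chebyshev's inequality to each count in (i) gives
\begin{equation}
  \label{eq:cheb}
  \alpha_n(\delta)\le\sum_{u,v}\frac{P_{UV}(u,v)}{n\delta^2}=\frac1{n\delta^2}.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:main}}

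We deduce the expansion from the following exact bound, proved in Sections~\ref{ssec:greedy} and~\ref{ssec:exact}. It plays the role of \cite[Theorem 2]{mcl}. The two bounds are different, and we do not claim that ours is the smaller at every blocklength.

\begin{theorem}
\label{thm:exact}
Let $n\ge1$, $\delta>0$ and $\epsilon\in(0,1)$. Suppose that real numbers $K>0$, $s>0$ and $\ell$ satisfy
\begin{equation}
  \label{eq:exact}
  \Prob[D_n>\ell-s]+\frac{2^\ell/K+\sqrt{\alpha_n(\delta)\,\E[(\ell-\imath_n)^2]}}{s}\le\epsilon.
\end{equation}
Then $\mathsf R(n,\delta,\epsilon)\le\frac1n\log K$.
\end{theorem}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
Fix $r>\sqrt{\mathbb V}\,Q^{-1}(\epsilon)$ and $\eta>0$, and take $\delta=\delta_n$,
\begin{equation}
  s=\eta\sqrt n,\qquad \ell=nI+(r+\eta)\sqrt n,\qquad K=2^\ell.
\end{equation}
The first term of \eqref{eq:exact} is $\Prob[D_n-nI>r\sqrt n]$. By the central limit theorem it tends to $Q(r/\sqrt{\mathbb V})<\epsilon$ if $\mathbb V>0$, and it is zero if $\mathbb V=0$. Since $\E[(\ell-\imath_n)^2]=n((r+\eta)^2+\mathbb W)$, the second term equals
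\begin{equation}
  \frac1{\eta\sqrt n}+\frac{\sqrt{\alpha_n(\delta_n)\,((r+\eta)^2+\mathbb W)}}{\eta},
\end{equation}
which tends to zero by \eqref{eq:cheb}. Thus \eqref{eq:exact} holds for all large $n$, and
\begin{equation}
  \limsup_{n\to\infty}\sqrt n\,(\mathsf R(n,\epsilon)-I)\le r+\eta.
\end{equation}
Letting $\eta\downarrow0$ and $r\downarrow\sqrt{\mathbb V}\,Q^{-1}(\epsilon)$ gives \eqref{eq:main}.
\end{IEEEproof}

\subsection{Bounding the performance of a greedy codebook}
\label{ssec:greedy}

Say that a word $v^n$ \emph{covers} $u^n$ if $(u^n,v^n)\in\mathcal T^n_\delta$. Given a codebook $C\subset\mathcal V^n$, let $F$ be the event that no word of $C$ covers $U^n$.

\begin{lemma}
\label{lem:greedy}
For every real $K>0$, there is a codebook with at most $K$ words for which
\begin{equation}
  \label{eq:greedy}
  \E[2^{-\imath_n}\ind_{F\cap A}]\le1/K.
\end{equation}
\end{lemma}

\begin{IEEEproof}
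Start with $C=\emptyset$. As long as some word would lower $\Prob[F]$ by at least $1/K$, add it to $C$. This stops after at most $K$ steps. At that point, every $v^n\in\mathcal V^n$ satisfies
\begin{equation}
  \Prob[F\cap\{v^n\text{ covers }U^n\}]<1/K.
\end{equation}
On $\mathcal T^n_\delta$, multiplying $P_{UV}^n$ by $2^{-\imath_n}$ turns it into $P_U^n\times P_V^n$. Hence the left-hand side of \eqref{eq:greedy} equals
\begin{equation}
  \sum_{v^n}P_V^n(v^n)\,\Prob[F\cap\{v^n\text{ covers }U^n\}],
\end{equation}
which is at most $1/K$.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:exact}}
\label{ssec:exact}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:exact}]
Take the codebook of Lemma~\ref{lem:greedy}, and set
\begin{equation}
  X\triangleq\ell-\imath_n,\qquad B\triangleq F\cap\{D_n\le\ell-s\}.
\end{equation}
The event $B$ is determined by $U^n$, and on it $\E[X|U^n]=\ell-D_n\ge s$. Therefore
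\begin{align}
  s\,\Prob[B]&\le\E[X\ind_B]\\
  &\le\E[2^X\ind_{F\cap A}]+\E[|X|\ind_{A^c}]\label{eq:split}\\
  &\le2^\ell/K+\sqrt{\alpha_n(\delta)\,\E[X^2]}.\label{eq:cs}
\end{align}
In \eqref{eq:split} we used $X\le2^X$ on $A$ and $X\le|X|$ on $A^c$. In \eqref{eq:cs} we used Lemma~\ref{lem:greedy} and the Cauchy--Schwarz inequality.

Since $\Prob[F]\le\Prob[D_n>\ell-s]+\Prob[B]$, assumption \eqref{eq:exact} gives $\Prob[F]\le\epsilon<1$. In particular, $C$ is nonempty. Let $\mathcal M=C$. The encoder sends a word that covers $U^n$ if there is one, and any word otherwise, and the decoder outputs the word it receives. This code fails exactly on $F$, and $|\mathcal M|\le K$.
\end{IEEEproof}

The proof of Theorem~\ref{thm:main} is now complete.

\begin{remark}
\label{rem:dpi}
Let $\Pi$ be the $P_V^n$-probability of the words that cover $U^n$, and let $a=\Prob[A^c|U^n]$. Data processing, as used in \cite[Eq.~(28)]{kostina}, gives $\log(1/\Pi)\le(D_n+1)/(1-a)$ when $a<1$. This loses about $aD_n$ bits, which need not be $o(\sqrt n)$ when $n\delta_n^2$ grows slowly. In \eqref{eq:split}, the atypical event is instead charged against the nearly centered variable $X$, whose root mean square is $O(\sqrt n)$. The loss is then $o(\sqrt n)$ however slowly $\alpha_n(\delta_n)$ vanishes.
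\end{remark}

\section{Bounding the remainder term}
\label{sec:remainder}

This section is not needed for Theorem~\ref{thm:main}. It shows that Theorem~\ref{thm:exact} also controls the remainder, once Chebyshev's inequality and the central limit theorem are replaced by two standard estimates. First, Hoeffding's inequality \cite{hoeffding} states that a binomial count $N$ with parameters $(n,p)$ satisfies $\Prob[|N/n-p|>\delta]\le2e^{-2n\delta^2}$. Hence
\begin{equation}
  \label{eq:hoeffding}
  \alpha_n(\delta)\le2|\mathcal U||\mathcal V|\,e^{-2n\delta^2}.
\end{equation}
Second, when $\mathbb V>0$, the Berry--Esseen theorem (see \cite{shevtsova}) gives, for all $n$ and all real $x$,
\begin{equation}
  \label{eq:be}
  \Prob[D_n-nI>x\sqrt{n\mathbb V}]\le Q(x)+b/\sqrt n,
\end{equation}
where $b\triangleq\mathbb V^{-3/2}\,\E[|D_1-I|^3]$. When $\mathbb V=0$, we put $b\triangleq0$.

\begin{theorem}
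\label{thm:remainder}
For every fixed $\epsilon\in(0,1)$, the remainder in \eqref{eq:main} can be taken to be
\begin{equation}
  O\!\left(\frac{\log n}{n}+\frac{e^{-n\delta_n^2/2}}{\sqrt n}\right).
\end{equation}
In particular, it is $O(\log n/n)$ if $\delta_n\ge\sqrt{\ln n/n}$.
\end{theorem}

\begin{IEEEproof}
Let $\beta_n\triangleq\max\{n^{-1/2},e^{-n\delta_n^2/2}\}$, which tends to zero. Define the constants
\begin{align}
  r&\triangleq\sqrt{\mathbb V}\,Q^{-1}(\epsilon),\\
  c&\triangleq1+\sqrt{2|\mathcal U||\mathcal V|\,(r^2+1+\mathbb W)},
\end{align}
and, for large $n$,
\begin{equation}
  r_n\triangleq\sqrt{\mathbb V}\,Q^{-1}(\epsilon-(b+c)\beta_n)=r+O(\beta_n).
\end{equation}
We apply Theorem~\ref{thm:exact} with $\delta=\delta_n$,
\begin{equation}
  s=\beta_n\sqrt n,\qquad \ell=nI+(r_n+\beta_n)\sqrt n,\qquad K=n2^\ell.
\end{equation}
The first term of \eqref{eq:exact} is at most $\epsilon-c\beta_n$ for large $n$. This follows from \eqref{eq:be} if $\mathbb V>0$, and the term is zero if $\mathbb V=0$.

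For the second term, \eqref{eq:hoeffding} gives $\alpha_n(\delta_n)\le2|\mathcal U||\mathcal V|\beta_n^4$. Moreover $s\ge1$, and $(r_n+\beta_n)^2\le r^2+1$ for large $n$. The second term is then at most
\begin{equation}
  \frac1n+\beta_n\sqrt{2|\mathcal U||\mathcal V|\,(r^2+1+\mathbb W)}\le c\beta_n.
\end{equation}
So \eqref{eq:exact} holds, and
\begin{align}
  \mathsf R(n,\epsilon)&\le I+\frac{r_n+\beta_n}{\sqrt n}+\frac{\log n}{n}\\
  &=I+\frac r{\sqrt n}+O\!\left(\frac{\log n}n+\frac{\beta_n}{\sqrt n}\right).
\end{align}
This proves the first claim. If $\delta_n\ge\sqrt{\ln n/n}$, then $\beta_n=n^{-1/2}$, which gives the second.
\end{IEEEproof}

\begin{thebibliography}{99}

\bibitem{gossner}
O.~Gossner, P.~Hernandez, and A.~Neyman, ``Optimal use of communication resources,'' \emph{Econometrica}, vol.~74, no.~6, pp.~1603--1636, 2006.

\bibitem{cuff}
P.~W. Cuff, H.~H. Permuter, and T.~M. Cover, ``Coordination capacity,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, no.~9, pp.~4181--4206, 2010.

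\bibitem{ppv}
Y.~Polyanskiy, H.~V. Poor, and S.~Verd\'u, ``Channel coding rate in the finite blocklength regime,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, no.~5, pp.~2307--2359, 2010.

\bibitem{kv}
V.~Kostina and S.~Verd\'u, ``Fixed-length lossy compression in the finite blocklength regime,'' \emph{IEEE Trans. Inf. Theory}, vol.~58, no.~6, pp.~3309--3338, 2012.

\bibitem{mcl}
O.~Massicot, G.~Cervia, and M.~Le~Treust, ``Empirical coordination in the finite blocklength regime: an achievability result---Extended version,'' arXiv:2605.11810, 2026.

\bibitem{mclconv}
O.~Massicot, G.~Cervia, and M.~Le~Treust, ``A converse result for empirical coordination in the finite-blocklength regime---Extended version,'' arXiv:2612.18691, 2026.

\bibitem{mclfull}
O.~Massicot, G.~Cervia, and M.~Le~Treust, ``Full characterization of empirical coordination in the finite-blocklength regime---Extended version,'' arXiv:2612.30826, 2026.

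\bibitem{feinstein}
A.~Feinstein, ``A new basic theorem of information theory,'' \emph{Trans. IRE Prof. Group Inf. Theory}, vol.~4, no.~4, pp.~2--22, 1954.

\bibitem{johnson}
D.~S. Johnson, ``Approximation algorithms for combinatorial problems,'' \emph{J. Comput. Syst. Sci.}, vol.~9, pp.~256--278, 1974.

\bibitem{stein}
S.~K. Stein, ``Two combinatorial covering theorems,'' \emph{J. Combin. Theory Ser. A}, vol.~16, pp.~391--397, 1974.

\bibitem{lovasz}
L.~Lov\'asz, ``On the ratio of optimal integral and fractional covers,'' \emph{Discrete Math.}, vol.~13, pp.~383--390, 1975.

\bibitem{saito}
S.~Saito, H.~Yagi, and T.~Matsushima, ``Variable-length lossy compression allowing positive overflow and excess distortion probabilities,'' arXiv:1701.01800, 2017.

\bibitem{verdu}
S.~Verd\'u, ``Non-asymptotic achievability bounds in multiuser information theory,'' in \emph{Proc. 50th Allerton Conf. Commun., Control, Comput.}, 2012.

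\bibitem{kostina}
V.~Kostina, ``Single-shot lossy compression: mutual information bounds,'' arXiv:2602.07280, 2026.

\bibitem{ck}
I.~Csisz\'ar and J.~K\"orner, \emph{Information Theory: Coding Theorems for Discrete Memoryless Systems}, 2nd~ed. Cambridge University Press, 2011.

\bibitem{hoeffding}
W.~Hoeffding, ``Probability inequalities for sums of bounded random variables,'' \emph{J. Amer. Statist. Assoc.}, vol.~58, no.~301, pp.~13--30, 1963.

\bibitem{shevtsova}
I.~Shevtsova, ``On the absolute constants in the Berry--Esseen type inequalities for identically distributed summands,'' arXiv:1111.6554, 2011.

\end{thebibliography}

\end{document}
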